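# THE DEPTH OF DEFINABLE STAR-SHAPED SETS AND ITS APPLICATIONS IN NONSMOOTH ANALYSIS

Claude

*Autonomous unpublished manuscript*

Star-shaped sets can be built from half-spaces in rounds. In each round one intersects sets in pairs and then forms inverse sums and differences of bounded total weight, with any number of terms and with passage to the limit. We prove that $n-1$ rounds suffice for every star-shaped set in $n$-dimensional space, $n\ge2$, which has a Lipschitz gauge and is semialgebraic or, more generally, definable in an o-minimal structure on the real field. For $n\ge3$ some convex semialgebraic bodies require all $n-1$ rounds. For Lipschitz definable functions of $n$ variables the exact number is $n$. Each such function is a locally uniform limit of ReLU networks with $n$ hidden layers and bounded path norm, and $n-1$ hidden layers are in general not enough, whatever their width.

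Key words: Gauge, Star-Shaped Sets, Inverse Sum, O-minimal Structures, Quasidifferentiable Functions, Path Norm, Depth Separation.

## 1. Introduction

Rubinov and Yagubov [1] embedded the star-shaped subsets of the Euclidean space $E_n$ in a vector lattice $T$, whose operations extend inverse addition, intersection and union. The half-spaces generate a dense sublattice of $T$. Density alone gives little information, since the weights in the approximating expressions may grow without bound. Even the subspace $T_c$ generated by the convex sets, on which quasidifferential calculus [2] rests, is not closed. We therefore ask which sets can be built from half-spaces with *bounded* weights, and how many times intersection and inverse addition must alternate. This number will be called the *depth* of the set.

Some cases are known. A convex polygon is a Minkowski sum of triangles and segments, so by polarity one round suffices for convex sets in the plane. In higher dimensions one round leads to generalized zonoids and triangle bodies (see [3]). For polyhedral sets $O(\log n)$ rounds suffice [4, 5].

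Without homogeneity, the construction gives networks with the activation $\max\{u,0\}$ (ReLU), unlimited width and bounded *path norm* [6]. The corresponding function spaces were introduced by E and Wojtowytsch [7]. The second of these spaces is larger than the first [8, 9] (see also [10]), but we know of no earlier separation of the higher ones. Lower bounds such as those of [11] count the units of a network and do not apply when the width is free.

The first part of the paper determines the largest possible depth for Lipschitz sets and functions which are definable in an o-minimal structure. This is a standard setting in nonsmooth optimization (see [12]) and includes all semialgebraic data. For $n\ge2$, a definable star-shaped set in $E_n$ with a Lipschitz gauge has depth at most $n-1$, however complicated its description. A definable Lipschitz function on $E_n$ needs at most $n$ hidden layers. The weights are bounded uniformly in definable families with a common Lipschitz constant (Theorem 2). Both numbers are attained by convex semialgebraic examples (Theorem 3). In particular, $k+1$ hidden layers give a larger space than $k$ as soon as there are $k+1$ variables.

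The upper bound uses two decomposition theorems, due to Kurdyka and Parusiński [13] and to Valette [14, 15]. Our gluing step plays the role of the mixing lemma of Veselý and Zajíček [16], but it must be performed within a single round. The lower bound starts from the observation in [9] that one layer cannot produce a curved singular set. We remove the layers one at a time by restriction to small random slices, in the spirit of the random restrictions of circuit complexity [17].

The second part contains applications. We describe the quasidifferentials of locally Lipschitz definable functions, and extend the planar decomposition into triangles to definable convex bodies of any dimension. We then show that a definable Lipschitz gauge can be recovered from $m$ random values with mean error $O(m^{-1/2})$, where the constant depends on the gauge and on $n$. Finally, for $n\ge6$ most convex sets have infinite depth, so finite depth is much more restrictive than membership of $T_c$.

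## 2. Star-shaped sets and their depth

We use the terminology of [1]. A closed set $U\subset E_n$ is *star-shaped* if $0\in\operatorname{int}U$ and no ray from the origin meets its boundary twice. By [1, Theorem 1], the gauges

$$|x|_U=\inf\{\lambda>0\mid x\in\lambda U\}$$

of such sets are exactly the nonnegative, continuous, positively homogeneous functions. The gauge of the inverse sum $U\oplus V$ is $|\cdot|_U+|\cdot|_V$, and that of $U\cap V$ is the maximum $|\cdot|_U\vee|\cdot|_V$.

We identify a set with its gauge. Then $T$ is the space of continuous positively homogeneous functions, with the norm $\|f\|=\max_{\|x\|=1}|f(x)|$, and $T_c$ consists of the differences of sublinear functions. We write $f_+=f\vee0$.

For a family $F$ of continuous functions on $E_n$ put

$$F^*=\operatorname{cl}\Big\{\sum_{i=1}^N\lambda_i(f_i\vee g_i)\ \Big|\ N\ge1,\ f_i,g_i\in F,\ \sum_i|\lambda_i|\le1\Big\},$$

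where the closure refers to locally uniform convergence. The passage from $F$ to $F^*$ is one *round*. Set

$$B_0=\{(l,\cdot)_+\mid\|l\|\le1\},\qquad B_{k+1}=B_k^*,$$

$$A_0=\{(l,\cdot)+b\mid\|l\|\le1,\ b\in\mathbb R\},\qquad A_{k+1}=A_k^*.$$

Thus $B_0$ consists of $E_n$ and the half-spaces containing the unit ball.

**Definition.** For $k\ge1$ let $T_k=\bigcup_{c>0}cB_k$, with the norm $\|f\|_k=\min\{c\ge0\mid f\in cB_k\}$. The *depth* of an element of $T$ is the least $k\ge1$ for which it belongs to $T_k$. If there is no such $k$, the depth is infinite.

The following properties are checked by induction on $k$. The sequences $A_k$ and $B_k$ increase, contain zero and consist of 1-Lipschitz functions. The sets $B_k$ are compact, and the sets $A_k$ are invariant under addition of constants. If $\pi:E_m\to E_n$ is linear, $\|\pi\|\le1$ and $R>0$, then

$$f\in A_k(E_n)\ \Longrightarrow\ Rf(\pi(\cdot)/R)\in A_k(E_m),\tag{1}$$

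and the same holds for $B_k$.

We first show that subtraction is needed only once, at the end. Let $P_0=B_0$, and let $P_{k+1}$ be the closed convex hull of $\{f\vee g\mid f,g\in P_k\}$. The elements of $P_k$ are convex star-shaped sets.

**Proposition 1.** *For $k\ge1$ we have $P_k\subset B_k\subset2^{k-1}(P_k-P_k)$. Hence $T_k\subset T_c$, and a star-shaped set $U$ lies in $T_k$ if and only if $U\oplus V=W$, where the gauges of $V$ and $W$ belong to a multiple of $P_k$.*

*Proof.* The first inclusion is clear. For $k\ge1$ the set $P_k-P_k$ is compact, convex and symmetric and contains $P_k$. This gives the second inclusion for $k=1$. The induction step follows from the identity

$$(f_1-f_2)\vee(g_1-g_2)=2\Big[\Big(\frac{f_1+g_2}2\vee\frac{g_1+f_2}2\Big)-\frac{f_2+g_2}2\Big].\qquad\square$$

A set of finite depth has a Lipschitz gauge. The geometric meaning of this condition is well known (compare [18]).

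**Proposition 2.** *The gauge of a star-shaped set $U$ is $L$-Lipschitz if and only if $U$ contains the segment $[x,z]$ whenever $x\in U$ and $\|z\|\le1/L$.*

*Proof.* If the gauge is $L$-Lipschitz, then $|(1-s)x+sz|_U\le(1-s)|x|_U+sL\|z\|\le1$ for $0\le s\le1$. Conversely, let $\lambda>|x|_U$ and $v\ne0$. The point $(x+v)/(\lambda+L\|v\|)$ lies on the segment joining $x/\lambda$ to $v/(L\|v\|)$. Hence $|x+v|_U\le\lambda+L\|v\|$. $\square$

**Example 1.** A ReLU network with $k$ hidden layers is a composition of $k+1$ affine maps, with the coordinatewise positive part taken between consecutive ones. Its *path norm* is the sum, over all paths from an input to the scalar output, of the absolute value of the product of the weights. Constant terms are not counted.

Let $N_k$ be the family of functions given by such networks with path norm at most 1. Then $N_0$ consists of the affine functions with $\sum|l_i|\le1$. The family $N_{k+1}$ consists of the finite sums $b+\sum\lambda_i(g_i)_+$ with $g_i\in N_k$ and $\sum|\lambda_i|\le1$. Since $f\vee g=(f-g)_++g_+-(-g)_+$, we obtain

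$$N_k\subset A_k\subset4^k\sqrt n\,\operatorname{cl}N_k.\tag{2}$$

## 3. Definable families

Fix an o-minimal structure on the real field (see [19]). The reader may take "definable" to mean "semialgebraic". A family of functions $f_t$ is definable if $(t,x)\mapsto f_t(x)$ is definable, and similarly for sets. We shall use the following standard facts.

(i) A definable function on an open set is of class $C^2$ outside a relatively closed, nowhere dense definable set.

(ii) A definable function of one variable is continuous and monotone between finitely many points. Their number is bounded in a definable family.

(iii) The sets of a definable family have a bounded number of connected components, and these form finitely many definable families.

By (ii), a definable Lipschitz function $f$ has a directional derivative $f'_x(v)$ at every point. It is definable in all its arguments, and is Lipschitz in $v$ with the same constant as $f$.

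**Convention.** In this section and the next, all definable sets and functions may depend definably on a parameter $t$, which is not written. Lipschitz constants, numbers of terms and coordinate systems do not depend on $t$. We allow ourselves to split the parameter set into finitely many definable parts and to treat these separately.

We need two published results.

**Proposition 3** (Kurdyka and Parusiński [13, Proposition 1.4], also stated in [20, Theorem 2.14]). *There is a number $M$, depending only on $n$, with the following property. Every finite definable partition of $E_n$ has a finite definable refinement in which each bounded member with nonempty interior has, in its own orthonormal coordinates, the form*

$$\{x\mid a_k(x_1,\dots,x_{k-1})<x_k<b_k(x_1,\dots,x_{k-1}),\ k=1,\dots,n\}\tag{3}$$

*and is connected. Here $a_k$ and $b_k$ are definable $M$-Lipschitz functions on $E_{k-1}$.*

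In [13] the functions $a_k,b_k$ are defined on the preceding cell, and their derivatives are bounded in terms of $n$. That cell is quasiconvex with a constant depending only on $n$, so they are $M$-Lipschitz. We have extended them by the definable formula $\inf_z[a_k(z)+M\|\cdot-z\|]$.

A unit vector $e$ determines coordinates $x=(w,y)$, where $w\in e^\perp$ and $y=(e,x)$. A *Lipschitz subgraph in the direction $e$* is a set $\{y\le a(w)\}$, where $a$ is Lipschitz on the whole of $e^\perp$.

**Proposition 4** (Valette's theorem on regular systems of hypersurfaces [14], in the form with parameters given in [15]). *Let $Z\subset E_n$ be definable and nowhere dense. There exist definable sets $D_1\subset\dots\subset D_N$, $N\ge2$, whose boundaries cover $Z$, such that for each $k<N$ the sets $D_k$ and $D_{k+1}$ are Lipschitz subgraphs in a common direction.*

The direction may change with $k$.

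## 4. Elimination of one variable

Throughout this section $n\ge2$.

**Definition.** A function on $E_n$ is *reducible* if it is a finite sum $\sum g_i\circ\pi_i$, where each $\pi_i$ is the orthogonal projection onto a hyperplane through the origin and each $g_i$ is a definable Lipschitz function on that hyperplane.

Affine functions with bounded gradient are reducible. So is $y-a(w)$ when $a$ is definable and Lipschitz. Our aim is to obtain an arbitrary definable Lipschitz function from reducible ones in a single round.

**Lemma 1.** *Let $f$ be a definable function on $E_n$. The unit ball contains finitely many disjoint, open, connected, definable sets $C$ with dense union, each of which has one of the following properties:*

*(a) $f$ is affine on $C$;*

*(b) in the coordinates determined by some unit vector,*

$$C=\{(w,y)\mid\alpha(w)<y<\beta(w)\},$$

*where $\alpha\le\beta$ are definable Lipschitz functions on the whole hyperplane. Moreover, $f$ is of class $C^2$ on $C$ and*

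$$|f_{yy}|\ge\kappa\|D^2f\|>0\quad\text{on }C,\tag{4}$$

*where $\kappa>0$ depends only on $n$.*

*Proof.* Let $M$ be as in Proposition 3. Consider the set $\mathcal E$ of unit vectors $e$ such that

$$\eta_k=e_k-M\|(e_1,\dots,e_{k-1})\|>0,\qquad k=1,\dots,n.$$

It is a nonempty open subset of the sphere, so $\sup_{e\in\mathcal E}|(He,e)|$ is a norm on symmetric matrices $H$. This norm is at least $3\kappa\|H\|$ for some $\kappa=\kappa(n)>0$, where $\|H\|$ is the operator norm. The same inequality holds when $\mathcal E$ is defined in any other orthonormal coordinates.

Choose a finite $\kappa$-net $\{H_i\}$ in the set of symmetric matrices of norm 1. Consider the part of the open unit ball where $f$ is of class $C^2$. Divide it into the set where $D^2f=0$ and finitely many definable sets, on the $i$-th of which $D^2f/\|D^2f\|$ is within $\kappa$ of $H_i$. Apply Proposition 3 and keep the open cells contained in these sets. On a cell contained in the first set, $f$ is affine.

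Let $C$ be a cell (3) associated with $H_i$. In its coordinates choose $e\in\mathcal E$ with $|(H_ie,e)|\ge2\kappa$. Then (4) holds in the direction $e$.

Each of the functions $x_k-a_k$ and $x_k-b_k$ is $(1+M)$-Lipschitz and increases along $e$ at a rate of at least $\eta_k$. Its zero set is therefore the graph of a definable $(1+M)/\eta_k$-Lipschitz function on $e^\perp$. Call these functions $\alpha_k$ and $\beta_k$, respectively. It remains to put $\alpha=\max_k\alpha_k$ and $\beta=\alpha\vee\min_k\beta_k$. $\square$

For values of the parameter at which a cell is not open, we replace it by the empty set and take $\alpha=\beta=0$.

With a cell $C$ of type (b) we associate the function

$$F_C(w,y)=\begin{cases}f(w,\alpha(w))&\text{if }y\le\alpha(w),\\ f(w,y)&\text{if }\alpha(w)\le y\le\beta(w),\\ f(w,\beta(w))&\text{if }y\ge\beta(w).\end{cases}$$

**Lemma 2.** *Let $f$ be definable and 1-Lipschitz, and let $C$ be of type (b). There is a definable family of functions $\theta_p$, $-1\le p\le1$, with a common Lipschitz constant, such that $\alpha\le\theta_p\le\beta$ and*

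$$F_C(w,y)=f(w,\alpha(w))\pm\Big[\int_{-1}^1(y-\theta_p(w))_+\,dp-(y-\alpha(w))_+-(y-\beta(w))_+\Big].\tag{5}$$

*The sign is that of $f_{yy}$ on $C$.*

*Proof.* Replacing $f$ by $-f$ if necessary, assume that $f_{yy}>0$ on $C$. Let $\theta_p(w)$ be the point at which $f(w,y)-py$ attains its minimum over $\alpha(w)\le y\le\beta(w)$. This point is unique by strict convexity. Hence $\theta_p(w)$ is definable and continuous.

On the open set where $\alpha<\theta_p<\beta$ we have $f_y(w,\theta_p(w))=p$. There the implicit function theorem and (4) give

$$\|\nabla\theta_p\|=\|f_{wy}\|/f_{yy}\le1/\kappa .$$

Any segment in the hyperplane splits into finitely many points and intervals on which $\theta_p=\alpha$, or $\theta_p=\beta$, or $\alpha<\theta_p<\beta$. Thus the Lipschitz constant of $\theta_p$ is at most the largest of $1/\kappa$ and the constants of $\alpha$ and $\beta$.

Fix $w$. The expression in brackets in (5) vanishes for $y\le\alpha$. For $y>\beta$ its derivative in $y$ is $2-1-1=0$. For $\alpha<y<\beta$ the inequality $\theta_p<y$ is equivalent to $p<f_y(w,y)$. Since $|f_y|\le1$, the derivative there is $(f_y+1)-1=f_y$. This proves (5). $\square$

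Outside $C$ the function $F_C$ depends piecewise on only $n-1$ variables. The next lemma shows that any number of such pieces can be glued together in one round.

**Lemma 3.** *Let $h$ be a definable Lipschitz function, and let $Z$ be a closed, nowhere dense definable set. Suppose that on each connected component of $E_n\setminus Z$ the function $h$ coincides with a reducible function. Then $h$ is a finite sum of terms $g$ and $\pm g_+$ with $g$ reducible.*

*Proof.* Take the sets $D_1\subset\dots\subset D_N$ of Proposition 4. For $1\le k<N$ write $D_k=\{y\le a(w)\}$ and $D_{k+1}=\{y\le b(w)\}$ in their common direction. Since the sets are nested, the open layer $\{a(w)<y<b(w)\}$ meets none of their boundaries. Therefore it does not meet $Z$.

We may assume that every open layer is connected or empty. Indeed, let $W_1,\dots,W_s$ be the components of $\{a<b\}$. Insert between $D_k$ and $D_{k+1}$ the subgraphs of the functions equal to $b$ on $W_1\cup\dots\cup W_i$ and to $a$ elsewhere. These functions are definable. They are also Lipschitz, because $a=b$ on the boundary of each $W_i$.

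Consider the closed layers

$$\Lambda_0=D_1,\qquad\Lambda_k=D_{k+1}\setminus\operatorname{int}D_k\quad(1\le k<N),\qquad\Lambda_N=E_n\setminus\operatorname{int}D_N.$$

We claim that $h$ coincides on each $\Lambda_k$ with a reducible function $g_k$. For $k=0$ and $k=N$ this follows by continuity, since the interior of the layer is connected, dense in the layer and disjoint from $Z$.

For the other values of $k$, take a reducible $g$ equal to $h$ on the open layer, and put

$$g_k(w,y)=g(w,y)+(h-g)(w,a(w)).$$

This function is reducible. If $a(w)<b(w)$, the added term vanishes by continuity, and $g_k=h$ for $a(w)\le y\le b(w)$. If $a(w)=b(w)$, then $g_k=h$ at the only point of $\Lambda_k$ over $w$. This proves the claim.

It follows that

$$h=g_0+\sum_{k=1}^N(g_k-g_{k-1})\,\mathbf 1_{E_n\setminus D_k}.\tag{6}$$

Indeed, if $x$ lies outside exactly $j$ of the sets $D_k$, then $x\in\Lambda_j$ and the right-hand side equals $g_j(x)$.

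The boundary of $D_k$ lies in $\Lambda_{k-1}\cap\Lambda_k$, so $g_k-g_{k-1}$ vanishes on it. Write $D_k=\{z_k\le0\}$, where $z_k=y-a(w)$. Then $|g_k-g_{k-1}|\le K|z_k|$, where $K>0$ is a Lipschitz constant of $g_k-g_{k-1}$. Consequently

$$(g_k-g_{k-1})\,\mathbf 1_{E_n\setminus D_k}=(g_k-g_{k-1}+Kz_k)_+-(Kz_k)_+ .$$

Substitution in (6) completes the proof. $\square$

**Theorem 1.** *Let $n\ge2$, and let $f$ be a definable 1-Lipschitz function on $E_n$ which vanishes outside the unit ball. Then $f$ is a finite sum of terms*

$$g,\qquad\pm g_+,\qquad\pm\int_{-1}^1(g_p)_+\,dp,\tag{7}$$

*where $g$ and $g_p$ are reducible. Here $p$ is treated as an additional parameter, and $g_p(x)$ is bounded in $p$ for each $x$.*

*Proof.* Put $h=f-\sum_CF_C$, where the sum is over the cells of type (b) in Lemma 1. This is a definable Lipschitz function. Let $Z$ consist of the points of the closed unit ball which lie in no cell, together with the graphs of all the functions $\alpha$ and $\beta$. This set is closed, definable and nowhere dense.

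Let $O$ be a component of $E_n\setminus Z$. It lies either in one cell or outside the ball. If a cell $C$ of type (b) does not contain $O$, then $O$ lies below its lower graph or above its upper graph. Hence $F_C$ coincides on $O$ with a reducible function.

If $O$ lies in a cell $C$ of type (b), then $f-F_C=0$ on $O$. Otherwise $f$ is affine on $O$. In both cases $h$ coincides on $O$ with a reducible function. Now apply Lemma 3 to $h$ and Lemma 2 to each $F_C$. $\square$

## 5. The depth of definable sets

**Theorem 2.** *Let $f_t$ be a definable family of 1-Lipschitz functions on $E_n$, $n\ge1$.*

*(a) There is a number $c$ such that $f_t\in cA_n$ for all $t$.*

*(b) If $n\ge2$ and the functions $f_t$ are positively homogeneous, there is a number $c$ such that $f_t\in cB_{n-1}$ for all $t$.*

*Proof.* (a) Put $\chi(x)=\min\{1,(2-2\|x\|)_+\}$. The functions

$$f_{t,R}(x)=\chi(x)\,\frac{f_t(Rx)-f_t(0)}{3R},\qquad R>0,$$

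form a definable family of 1-Lipschitz functions vanishing outside the unit ball. For $\|x\|\le R/2$ we have $f_t(x)=f_t(0)+3Rf_{t,R}(x/R)$. In view of (1) and the closedness of $A_n$, it suffices to treat families which vanish outside the unit ball.

We use induction on $n$. For $n=1$, fact (ii) applied to the derivative shows that $\nu_t=f_t''$ is a measure whose total variation is bounded independently of $t$. The assertion follows from

$$f_t(u)=\int(u-b)_+\,d\nu_t(b).\tag{8}$$

Let $n\ge2$. By the induction hypothesis and (1), all the reducible functions in (7) belong to $c'A_{n-1}$, where $c'$ is independent of $t$ and $p$. Their positive parts belong to $c'A_n$. For fixed $x$ the integrand in (7) is a bounded definable function of $p$. Hence the Riemann sums converge pointwise. They have a common Lipschitz constant, so they converge locally uniformly, and the integral lies in $2c'A_n$. Since the number of terms is bounded, (a) follows.

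(b) First let $n=2$. Multiply $f_t$ by the members of a finite Lipschitz semialgebraic partition of unity in the variable $x/\|x\|$, and rotate. This reduces the problem to a function $f$ which vanishes outside the sector $-x_2\le x_1\le0$.

Formula (8) holds for $f(u,1)$, with a measure $\nu$ on $[-1,0]$ of uniformly bounded total variation and of total mass zero. We claim that

$$f(x_1,x_2)=\int\max\{0,\,x_1,\,x_1-bx_2\}\,d\nu(b).$$

For $x_2>0$ this is (8). For $x_2\le0$ the integrand does not depend on $b$, and both sides vanish. The integrand lies in $\sqrt2B_1$, which settles the case $n=2$.

Now let $n\ge3$. Apply Theorem 1 to $\chi f_t/3$ and take directional derivatives at the origin. The derivative of $\chi f_t/3$ is $f_t/3$.

If $g=\sum g_i\circ\pi_i$ is reducible, then $g'_0=\sum(g_i)'_0\circ\pi_i$. The functions $(g_i)'_0$ form definable families of positively homogeneous functions of $n-1$ variables, with a common Lipschitz constant. By induction $g'_0\in c'B_{n-2}$, uniformly in all the parameters.

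The derivative of $g_+$ at the origin is $g'_0$, $(g'_0)_+$ or $0$, according to the sign of $g(0)$. It therefore lies in $c'B_{n-1}$. Dominated convergence permits differentiation under the integral sign in (7), and the argument with Riemann sums finishes the proof. $\square$

**Corollary.** *For a definable star-shaped set $U\subset E_n$, $n\ge2$, the following are equivalent:*

*(i) $U$ is star-shaped with respect to every point of some neighborhood of the origin;*

*(ii) $U$ has finite depth;*

*(iii) $U$ has depth at most $n-1$.*

This follows from Proposition 2 and Theorem 2(b). Condition (i) is not automatic: the semialgebraic gauge $\|x\|+|x_1x_2|^{1/2}$ is not Lipschitz.

## 6. Convex sets of maximal depth

We shall now show that no round in Theorem 2 can be saved. The examples are obtained by placing ever smaller copies of a function of $m-1$ variables along a twisted curve in $E_m$.

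Let $Q_m=[-2,2]^m$. We construct semialgebraic functions $\varphi_m$, convex on a neighborhood of $Q_m$, starting with $\varphi_1(u)=u^2$. Given $\varphi_m$, put

$$\Phi_m(x,r)=\max\{(l,x)+r[\varphi_m(u)-(l,u)]\mid u\in Q_m,\ l\in\partial\varphi_m(u)\}.$$

The maximum is taken over a compact set. Thus $\Phi_m$ is a semialgebraic sublinear function on $E_{m+1}$, and $\Phi_m(u,1)=\varphi_m(u)$ on $Q_m$.

For $m\ge2$ let $\gamma(s)=(s^2,\dots,s^m)\in E_{m-1}$ and define

$$\varphi_m(s,x)=\Phi_{m-1}\big(x-\gamma(s),\,s^{m+1}\big)+Ks^2 .$$

If $K$ is large enough, this is a maximum of functions which are convex for $|s|<3$. Hence it is convex near $Q_m$.

For a function $g$ on $E_m$ and $0<s\le1/2$, consider the rescaled slice

$$g^s(u)=s^{-m-1}g\big(s,\,\gamma(s)+s^{m+1}u\big),\qquad u\in Q_{m-1}.$$

The argument of $g$ here lies in $Q_m$. By construction,

$$\varphi_m^s=\varphi_{m-1}+\text{const}.\tag{9}$$

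To treat $A_k$ and $B_k$ together, put

$$G_0=\{f\vee g\mid f,g\in A_0\},\qquad G_{k+1}=G_k^*.$$

Then $A_k\subset G_k$. Also, $g(\cdot,1)\in G_k(E_m)$ whenever $g\in B_k(E_{m+1})$.

Let $d_k(h)$ denote the distance from $h$ to $A_k(E_{m-1})$ in the uniform norm on $Q_{m-1}$. The next lemma says that on most slices one round disappears.

**Lemma 4.** *For $m\ge2$ there is a number $C_m$ such that, for $k\ge1$, $g\in G_k(E_m)$ and $0<\rho\le1/4$,*

$$J_k(g):=\frac1\rho\int_\rho^{2\rho}d_{k-1}(g^s)\,ds\le2^kC_m\,\rho^{1/m}.$$

*Proof.* The functional $J_k$ is convex, even and continuous with respect to uniform convergence on $Q_m$. Moreover, $(f\vee g)^s=f^s\vee g^s$, and the maximum of two elements of $A_{k-1}$ lies in $A_k$. Hence

$$J_{k+1}(f\vee g)\le J_k(f)+J_k(g).$$

It therefore suffices to estimate $J_1(g)$ when $g$ is the maximum of four elements of $A_0$.

The slice $g^s$ is 1-Lipschitz, so $d_0(g^s)\le2\sqrt m$. Furthermore, $d_0(g^s)=0$ unless one of the six differences of the four affine functions takes both signs on the slice. Such a difference must depend on $x$. After multiplication by a positive number it has the form $b+as+(l,x)$ with $\|l\|=1$. A change of sign then implies

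$$|q(s)|\le2\sqrt m\,(2\rho)^{m+1},\qquad\text{where }q(s)=b+as+(l,\gamma(s)).\tag{10}$$

The polynomial $\sigma\mapsto q(\rho\sigma)$ has degree at most $m$, and one of its coefficients has modulus at least $\rho^m/\sqrt m$. By equivalence of norms on the space of such polynomials,

$$\max_{[\rho,2\rho]}|q|\ge c_m\rho^m,$$

where $c_m>0$ depends only on $m$.

The Remez inequality states that $\max_I|q|\le(4|I|/|X|)^m\sup_X|q|$ for any subset $X$ of positive measure in an interval $I$. It follows that (10) holds on a fraction at most $C'_m\rho^{1/m}$ of $[\rho,2\rho]$. Summing over the six differences proves the lemma. $\square$

**Theorem 3.** *(a) For each $m\ge1$ there are numbers $\kappa_m,\omega_m>0$ such that*

$$\max_{Q_m}|\varphi_m-g|\ge\kappa_mc^{-\omega_m}\qquad\text{for all }c\ge1,\ g\in cG_{m-1}.\tag{11}$$

*In particular, the convex semialgebraic Lipschitz function $\Phi_m(\cdot,1)$ on $E_m$ lies in no multiple of $A_{m-1}$.*

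*(b) For each $n\ge3$ there is a compact convex semialgebraic set $U\subset E_n$, with $0\in\operatorname{int}U$, whose depth is exactly $n-1$. Moreover, there are $\kappa',\omega>0$ such that*

$$\big\|\,|\cdot|_U-g\,\big\|\ge\kappa'(1+\|g\|_{n-2})^{-\omega}\qquad\text{for all }g\in T_{n-2}.$$

*Proof.* (a) For $m=1$ the function $g$ is affine on $[-2,0]$ or on $[0,2]$. Its distance from $u^2$ on that interval is at least $1/2$, so we may take $\kappa_1=1/2$ and $\omega_1=1$.

Let $m\ge2$, and assume (11) for $m-1$ with $\kappa_{m-1}\le1/2$. Put $\varepsilon=\kappa_{m-1}c^{-\omega_{m-1}}$ and $\delta=\max_{Q_m}|\varphi_m-g|$.

Apply Lemma 4 to $g/c$. For each $0<\rho\le1/4$ we obtain an $s\in[\rho,2\rho]$ such that the distance from $g^s$ to $cA_{m-2}$ is at most $Cc\rho^{1/m}$. Here $C\ge1$ depends only on $m$. On the other hand, $|\varphi_m^s-g^s|\le\delta\rho^{-m-1}$ on $Q_{m-1}$.

The set $cA_{m-2}$ is invariant under addition of constants and is contained in $cG_{m-2}$. Thus (9) and the induction hypothesis give

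$$\varepsilon\le\delta\rho^{-m-1}+Cc\rho^{1/m}.$$

Taking $\rho=(\varepsilon/(2Cc))^m$, we find

$$\delta\ge\frac\varepsilon2\Big(\frac{\varepsilon}{2Cc}\Big)^{m(m+1)},$$

which has the form (11), again with $\kappa_m\le1/2$.

(b) Define $U$ by $|\cdot|_U=\Phi_{n-1}+K'\|\cdot\|$, where $K'$ is so large that this function is positive away from the origin. The Euclidean norm is a multiple of the mean of $(l,\cdot)_+$ over the unit sphere, so it belongs to $T_1$.

If $g\in T_{n-2}$, then $g-K'\|\cdot\|$ belongs to $cB_{n-2}$ with $c=\|g\|_{n-2}+c_0$, where $c_0\ge1$ is a constant. Restrict this function to the hyperplane $x_n=1$ and apply (11) with $m=n-1$. By homogeneity this gives the required inequality. Hence $U\notin T_{n-2}$, while $U\in T_{n-1}$ by Theorem 2. $\square$

Taking cylinders over these sets and using (1), we see that the spaces $T_1,\dots,T_{n-1}$ over $E_n$ are all different. Together with (2), Theorems 2 and 3 also give the following statement.

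**Corollary.** *Every definable Lipschitz function on $E_n$ is a locally uniform limit of ReLU networks with $n$ hidden layers and bounded path norm. For $n\ge2$ there is a convex semialgebraic Lipschitz function on $E_n$ for which the following holds when $\delta>0$ is small. Every network with $n-1$ hidden layers, of any width, which approximates it within $\delta$ on $Q_n$ has path norm at least $(\kappa_n/\delta)^{1/\omega_n}$.*

*Remark.* The set $U$ of Theorem 3 is a limit of polytopes, each of depth $O(\log n)$ by [4]. The theorem shows that for large $n$ the weights in these shallow representations must tend to infinity.

## 7. Quasidifferentials and the space of convex sets

The polar operator of [1] turns half-spaces into segments, inverse sums into Minkowski sums and intersections into convex hulls. Let $\mathcal K_0$ be the family of segments $[0,l]$ with $\|l\|\le1$. Let $\mathcal K_{k+1}$ consist of the Hausdorff limits of sets

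$$\sum_i\lambda_i\operatorname{co}(K_i\cup K_i'),\qquad K_i,K_i'\in\mathcal K_k,\quad\lambda_i\ge0,\quad\sum_i\lambda_i=1.$$

Thus $\mathcal K_1$ consists of Minkowski averages of possibly degenerate triangles. The support functions of the members of $\mathcal K_k$ form exactly the family $P_k$.

**Theorem 4.** *Let $n\ge2$.*

*(a) For every nonempty definable convex compact set $K\subset E_n$ there are $c>0$ and $K',K''\in\mathcal K_{n-1}$ such that $K+cK'=cK''$.*

*(b) Let $f$ be definable and locally Lipschitz on an open set $\Omega\subset E_n$, and let $X\subset\Omega$ be compact. There is a number $c$ such that for every $x\in X$*

$$f'_x(v)=\max_{l\in cK''_x}(l,v)+\min_{l\in-cK'_x}(l,v)\qquad\forall v\in E_n,$$

*where $K'_x,K''_x\in\mathcal K_{n-1}$.*

*For $n\ge3$ both assertions become false if $\mathcal K_{n-1}$ is replaced by $\mathcal K_{n-2}$.*

*Proof.* For (a), apply Theorem 2(b) and Proposition 1 to a multiple of the support function of $K$. For (b), choose $L>0$ such that $f'_x$ is $L$-Lipschitz for all $x\in X$. The points $x\in\Omega$ with this property form a definable set, and we apply the same two results to the corresponding family $f'_x/L$.

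For the last assertion take the set $U$ of Theorem 3, and put $K=U^\circ$, $f=|\cdot|_U$ and $X=\{0\}$. $\square$

**Example 2.** Let $a$ be a mapping from an open subset of $E_n$, $n\ge2$, whose values are star-shaped sets. Suppose that its gauge function $\mu(x,y)=|y|_{a(x)}$ is definable and locally Lipschitz in $x$. Applying Theorem 4(b) to $\mu(\cdot,y)$, we see that $a$ is weakly quasidifferentiable in the sense of [1, Section 8]. The convex sets which represent its derivative can be built from segments in $n-1$ rounds, whatever the dimension of the sets $a(x)$.

## 8. Recovery of a star-shaped set from finitely many rays

The balls $B_k$ are small in a sense which is familiar from [6, 7]. Fix unit vectors $x_1,\dots,x_m$ and independent uniform random signs $\sigma_i$. For $F\subset T$ put

$$\mathcal R(F)=\mathbb E\sup_{f\in F}\Big|\frac1m\sum_{i=1}^m\sigma_if(x_i)\Big|.$$

This quantity does not change when $F$ is replaced by its closed absolutely convex hull. For the linear functions of norm at most 1 it does not exceed $m^{-1/2}$. By the contraction principle [21, Theorem 4.12], composition with a 1-Lipschitz function vanishing at zero multiplies it by at most 2.

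Since $f\vee g=(f+g)/2+|f-g|/2$, we have $\mathcal R(F^*)\le3\mathcal R(F)$. Therefore

$$\mathcal R(B_k)\le2\cdot3^k\,m^{-1/2}.\tag{12}$$

**Proposition 5.** *Let $f$ be a definable Lipschitz gauge on $E_n$, $n\ge2$. Let $x_1,\dots,x_m$ be independent points with a common distribution $\nu$ on the unit sphere. Among the elements of $T_{n-1}$ which agree with $f$ at these points, let $\mathcal I$ be the set of those of least norm. Then $\mathcal I$ is nonempty and*

$$\mathbb E\sup_{g\in\mathcal I}\int|g-f|\,d\nu\le16\cdot3^{n-1}\,\|f\|_{n-1}\,m^{-1/2}.$$

*Proof.* The number $c=\|f\|_{n-1}$ is finite by Theorem 2, and $\mathcal I$ is nonempty because $B_{n-1}$ is compact. For $g\in\mathcal I$, the difference $g-f$ lies in $2cB_{n-1}$ and vanishes at every $x_i$. The left-hand side is therefore at most

$$\mathbb E\sup_{h\in2cB_{n-1}}\Big(\int|h|\,d\nu-\frac1m\sum_i|h(x_i)|\Big).$$

Symmetrization and contraction bound this by $8c\,\mathbb E\mathcal R(B_{n-1})$. Now use (12). $\square$

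The recovery rule uses neither a description of the set nor the structure in which it is definable.

Inequality (12) also shows that convexity cannot replace definability in Theorem 2. The proof uses the cap construction of Dudley [22].

**Proposition 6.** *Let $n\ge6$, and let $\Sigma\subset T$ be the compact family of all closed convex sets containing the unit ball. The sets of finite depth form a subset of the first category in $\Sigma$.*

*Proof.* It suffices to show that each closed set $\Sigma\cap jB_k$, $j,k\ge1$, has empty interior in $\Sigma$. Suppose that $f_0$ is an interior point. Since $\Sigma$ is convex and bounded, $(1-s)f_0+s\Sigma\subset jB_k$ for some $s\in(0,1)$. Hence $\Sigma\subset cB_k$ with $c=2j/s$.

For small $\rho>0$ choose $m\ge c_n\rho^{1-n}$ unit vectors $x_i$ at mutual distances at least $\rho$. Put $h=(1-\rho^2/2)\|\cdot\|$. For $I\subset\{1,\dots,m\}$, let $h_I$ be the maximum of $h$ and the functions $(x_i,\cdot)$, $i\in I$.

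Both $h$ and $h_I$ belong to $\Sigma$, so $h_I-h\in2cB_k$. At $x_i$ this difference equals $\rho^2/2$ if $i\in I$ and zero otherwise. Taking $I=\{i\mid\sigma_i=1\}$ and using (12), we obtain

$$\rho^2/4\le2c\,\mathcal R(B_k)\le\text{const}\cdot\rho^{(n-1)/2}.$$

For $n\ge6$ this is impossible when $\rho$ is small. $\square$

*Remark.* We have not estimated the constant in Theorem 2 in terms of the degree of a semialgebraic set, and the exponents in Theorem 3 have not been optimized. We also do not know whether, for fixed $n\ge3$, the spaces $T_k$ continue to grow beyond $k=n-1$. By Theorem 2, no definable set can exhibit such growth.
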